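# Tuning-Free Minimax Regret for Generalized Linear Bandits with Sparse and Structured Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameter of a Generalized Linear Bandit (GLB) changes, often only a small part of it is new. The guarantees of forgetting and restarting policies nevertheless charge for learning all $d$ coordinates again. We propose an algorithm whose dynamic regret over $T$ rounds is $\widetilde O(\sqrt{dT(d+s)})$, where $s$ is the total number of coordinate changes, and we prove a matching lower bound. The algorithm knows nothing about the changes, and the action sets may vary in any oblivious way. More generally, the leading term of its regret is governed by the description length of the parameter path. This covers recurring regimes and changes confined to an unknown subspace. These results follow from a tuning-free reduction to online regression. Its main ingredient is a test that measures the error of an arbitrary estimator to within a polylogarithmic amount per stationary segment, whereas fitting the parameter costs $d$ per segment.

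## 1 INTRODUCTION

Generalized linear bandits (Filippi et al., 2010) model contextual decisions with non-linear rewards, such as clicks. In applications the available actions differ from one round to the next, and the parameter changes from time to time. These changes tend to be structured: one product loses its appeal, or users alternate between a few patterns of behavior.

The theory of abruptly changing GLB has two shortcomings. **(1)** Its bounds count the number $\Gamma_T$ of stationary segments, so a change in one coordinate costs as much as a new problem in dimension $d$. **(2)** With arbitrary time-dependent action sets, its algorithms must be tuned with the amount of non-stationarity, or lose a polynomial factor. Russac et al. (2021) discuss this second point and note that the replay phases used to avoid tuning do not carry over to such action sets.

Shortcoming **(2)** has been removed for a fixed action set by Wei and Luo (2021). Their algorithm restarts whenever it detects a change, so **(1)** remains.

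Shortcoming **(1)** can be removed if the complexity of the changes is known. It suffices to plug a suitable estimator into the reduction of Foster et al. (2020). The exploration rate must then be tuned with the error of that estimator, so **(2)** remains.

Removing both is a model selection problem over classes of parameter paths. For general classes, model selection at the optimal rate is impossible (Marinov and Zimmert, 2021). We show that it is possible for abruptly changing GLB, because detecting that an estimator is wrong is much cheaper than correcting it.

## 2 BACKGROUND

### 2.1 Setting and Assumptions

At each round $t\le T$, the learner receives a non-empty compact set $\mathcal A_t\subset\mathbb R^d$, plays $a_t\in\mathcal A_t$ and observes a reward $r_t$. We take $T\ge\max(d,2)$. The dynamic regret is
$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu(a^\top\theta^\star_t)-\mu(a_t^\top\theta^\star_t)\Big).$$

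**Assumption 1 (Oblivious environment).** The sets $\mathcal A_t$, the parameters $\theta_t^\star$ and the reward laws $\nu_{t,a}$ are fixed before the interaction. The set $\mathcal A_t$ is only revealed at round $t$. Given the past and $a_t=a$, the reward has law $\nu_{t,a}$, which is supported on $[0,1]$ and has mean $\mu(a^\top\theta^\star_t)$.

**Assumption 2 (Actions and parameters).** All parameters lie in $\Theta=\{\theta:\|\theta\|_2\le S\}$, all actions have norm at most $1$, and each $\mathcal A_t$ spans a space of dimension at most $K$, where $1\le K\le d$.

**Assumption 3 (Link function).** The function $\mu$ maps $[-S,S]$ into $[0,1]$, and $0<c_\mu\le\dot\mu\le k_\mu$ on this interval.

One can always take $K=d$. With two actions per round one can take $K=2$. The number of stationary segments and the number of coordinate changes are
$$\Gamma_T=1+\sum_{t<T}\mathbf 1\{\theta^\star_{t+1}\ne\theta^\star_t\},\qquad s_T=\sum_{t<T}\|\theta^\star_{t+1}-\theta^\star_t\|_0 .$$
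Let $\ell=\lceil\log_2T\rceil+2$. The letters $C$ and $c$ denote positive constants that depend only on $(S,c_\mu,k_\mu)$. The notation $\widetilde O$ hides such constants and powers of $\ell$.

### 2.2 Forgetting and Restarting

With a discount factor tuned to $\Gamma_T$, Russac et al. (2021) obtain regret $\widetilde O(d^{2/3}\Gamma_T^{1/3}T^{2/3})$. Wang et al. (2026) improve the dependency on $c_\mu$, and Lee and Oh (2026) the computational cost, at the same rate. The Bandit-over-Bandit method (Cheung et al., 2019) avoids tuning at the price of a $T^{3/4}$ term.

Tuning-free rates of order $\sqrt{\Gamma_TT}$ rely on exploration phases scheduled at random on several time scales (Auer et al., 2019; Chen et al., 2019). For GLB with a fixed action set, Wei and Luo (2021) obtain $\widetilde O(d\sqrt{\Gamma_TT})$ in this way. We borrow this scheduling idea.

Particular structures have also been studied: recurring regimes for experts and multi-armed bandits (Bousquet and Warmuth, 2002; Zheng et al., 2019), classes of arms (Levy et al., 2026), and moving subspaces (Khosravi and Huo, 2026).

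### 2.3 Reductions to Online Regression

An online estimator with cumulative squared error $\mathcal E$ yields regret $O(\sqrt{KT\mathcal E})$ when $\mathcal E$ is known (Foster and Rakhlin, 2020; Foster et al., 2020). We use the log-determinant design of the latter work. Hu et al. (2026) apply it to drifting linear bandits with a known variation budget.

The error of a linear predictor can be estimated by a U-statistic from fewer samples than are needed to learn the parameter (Kong and Valiant, 2018). Foster et al. (2019) use this fact for model selection in stationary linear bandits with i.i.d. contexts. One of our tests is of this type. Here the link is non-linear, the design is arbitrary, the predictor moves at every round, and the breakpoints are unknown.

### 2.4 Contributions

Theorem 1 is a reduction to online regression that does not need to know $\mathcal E$. Theorem 2 turns it into a bound in terms of description length, and Corollary 1 gives the rates of Table 1, all attained by one algorithm. Theorem 3 shows that the rate for sparse changes is minimax optimal.

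| Algorithm | Action sets | Tuned with | Changes | Regret, up to logarithms |
|---|---|---|---|---|
| Russac et al. (2021); Lee and Oh (2026) | varying | $\Gamma_T$ | any | $d^{2/3}\Gamma_T^{1/3}T^{2/3}$ |
| Wei and Luo (2021) | fixed | nothing | any | $d\sqrt{\Gamma_TT}$ |
| **This paper** | varying | nothing | any | $\sqrt{dT(d+s_T)}$ |
| **This paper** | varying | nothing | among $M$ regimes | $\sqrt{dT(dM+\Gamma_T)}+d^2\Gamma_T$ |
| **This paper** | varying | nothing | in a $d_0$-dimensional subspace | $\sqrt{dT\,d_0(d+\Gamma_T)}+d^2\Gamma_T$ |

*Table 1: Guarantees for $K=d$. Since $d+s_T\le d\Gamma_T$, the third row is never worse than the second, and it gains up to a factor $\sqrt d$.*

## 3 ALGORITHM AND RESULTS

### 3.1 Algorithm

**Estimator.** An estimator is a deterministic rule that outputs $\hat\theta_t\in\Theta$ at the start of round $t$, from the observations it has been fed since its last reset. We say that it has *error at most $\mathcal E$* in a given environment if
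$$\mathbb E\sum_{t\text{ fed}}\big(a_t^\top(\hat\theta_t-\theta^\star_t)\big)^2\le\mathcal E .$$
This must hold for every reset time and every rule that chooses $a_t$, and whether round $t$ is fed, before seeing $r_t$.

**Exploration.** Let $\mathrm{gap}_t(a)=\max_{a'\in\mathcal A_t}a'^\top\hat\theta_t-a^\top\hat\theta_t$. An action with zero gap is *greedy*. For $\Delta>0$, let $q_t^\Delta$ be a distribution on $\mathcal A_t$ that maximizes
$$\log\det\mathbb E_{a\sim q}[aa^\top]-\Delta^{-1}\,\mathbb E_{a\sim q}[\mathrm{gap}_t(a)],\tag{1}$$
where the determinant is taken on the span of $\mathcal A_t$.

**Epochs and blocks.** The algorithm works in epochs, each with a guess $U$ of the error. In an epoch starting at $t_0$, a *block* is an interval $\{t_0+im,\dots,t_0+(i+1)m-1\}\subset[t_0,T]$, where $i\ge0$ is an integer and the length $m$ is a power of two. Each round receives a random *level* $j$ and a random role, *training* or *audit*. We write $\mathcal T_j$ for the set of audit rounds of level $j$.

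**Statistics.** Fix a level $j$ and a block $I$. For $t\in I\cap\mathcal T_j$, define the residual and the augmented feature
$$y_t=r_t-\mu(a_t^\top\hat\theta_t),\qquad x_t=(a_t,\;a_t^\top\hat\theta_t)\in\mathbb R^{d+1}.$$

The *fit statistic* is
$$F_I=\sup_v\frac{\langle v,y\rangle}{\|v\|_2}.$$
The supremum is over non-zero vectors $v=(a_t^\top(\vartheta_t-\hat\theta_t))_{t\in I\cap\mathcal T_j}$, where $\vartheta:I\to\mathbb R^d$ has at most $d$ coordinate changes. It equals $0$ if there is no such vector.

For the second statistic, let $Q_t$ be the expectation of $x_tx_t^\top$ under the distribution from which $a_t$ is drawn. Let $V(A)=\mathrm{Id}+\sum_{t\in A}Q_t$. Start from $A=I\cap\mathcal T_j$. As long as some $t\in A$ violates $Q_t\preceq V(A)/d$, remove the earliest such $t$. Call the final set $I^\circ$. The *cross statistic* is
$$Z_I=\sum_{t\ne t'\in I^\circ}y_t\,y_{t'}\;x_t^\top V(I^\circ)^{-1}x_{t'} .$$
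The dependency of $F_I$, $Z_I$ and $I^\circ$ on $j$ is left implicit. Set $\beta=\sqrt{20d\ell}$.

> **Algorithm 1: Audit-GLB**
>
> **Input:** $T$, $d$, $K$, $\mu$ and an estimator.
>
> For $U=d,2d,4d,\dots$, run the following epoch.
>
> 1. Reset the estimator and set $\varepsilon=\sqrt{U/(KT)}$. For $j=0,\dots,\ell-1$, set $\Delta_j=2^j\varepsilon$ and $p_j=2^{-j}$.
> 2. Independently for each block and each level $j$, *mark* the block for $j$ with probability $p_j$.
> 3. At each round $t$, draw a level $j$ uniformly and a role with a fair coin.
>    - *Training.* With probability $p_j$, play $a_t\sim q_t^{\Delta_j}$ and feed the observation to the estimator. Otherwise play greedily.
>    - *Audit.* If $t$ lies in a block marked for $j$, play $a_t\sim q_t^{\Delta_j}$. Otherwise play greedily. Nothing is fed.
> 4. When a block marked for a level $j$ ends, compute its two statistics. Stop the epoch as soon as, for some level $j$, one of the following holds.
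>    - **Fit test:** at least $U/d$ finished blocks marked for $j$ have $F_I>2\beta$.
>    - **Cross test:** for some $m$, the sum of $Z_I$ over the finished blocks of length $m$ marked for $j$ exceeds $U+p_jT/m$.

The tests check whether the guess $U$ is too small. They are not meant to stop the epoch at each breakpoint.

### 3.2 Regret Upper Bounds

**Theorem 1.** *Under Assumptions 1–3, if the estimator has error at most $\mathcal E$, then Audit-GLB satisfies*
$$\mathbb E[R_T]=\widetilde O\Big(\sqrt{KT(d+\mathcal E)}+\min\Big\{\sqrt{KTs_T},\ \sqrt{KT\Gamma_T}+d^2\Gamma_T\Big\}\Big).$$

To apply this result, let $\pi$ be a prior on a finite set of paths $\vartheta\in\Theta^T$. The *description length* of the true path is
$$L_T=\min_\vartheta\Big(\log\frac1{\pi(\vartheta)}+\sum_{t=1}^T\|\vartheta_t-\theta^\star_t\|_2^2\Big).$$
We use the exponentially weighted estimator
$$\hat\theta_t=\sum_\vartheta\pi_t(\vartheta)\,\vartheta_t,\qquad\pi_t(\vartheta)\propto\pi(\vartheta)\exp\Big(-\frac18\sum_{t'<t,\ t'\text{ fed}}\big(\mu(a_{t'}^\top\vartheta_{t'})-r_{t'}\big)^2\Big).\tag{2}$$

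**Theorem 2.** *For every prior $\pi$, Audit-GLB with the estimator (2) satisfies, in every environment obeying Assumptions 1–3,*
$$\mathbb E[R_T]=\widetilde O\Big(\sqrt{KT(d+\Gamma_T+L_T)}+d^2\Gamma_T\Big).$$

**Corollary 1.** *There is a prior, depending only on $(T,d,S)$, for which the following bounds hold simultaneously.*

1. *In every environment, $\mathbb E[R_T]=\widetilde O\big(\sqrt{KT(d+s_T)}\big)$.*
2. *If the parameter takes at most $M$ values, then $\mathbb E[R_T]=\widetilde O\big(\sqrt{KT(dM+\Gamma_T)}+d^2\Gamma_T\big)$.*
3. *If all increments $\theta^\star_{t+1}-\theta^\star_t$ lie in a subspace of dimension $d_0\ge1$, then $\mathbb E[R_T]=\widetilde O\big(\sqrt{KT\,d_0(d+\Gamma_T)}+d^2\Gamma_T\big)$.*

By the first item, up to $d$ coordinate changes leave the stationary rate unchanged. With two actions per round, the regret is $\widetilde O(\sqrt{dT}+\sqrt{s_TT})$, so the cost of the changes does not depend on the dimension.

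### 3.3 Regret Lower Bound

**Theorem 3.** *Let $2\le K\le d$, $0\le s\le d(\Gamma-1)$ and $T\ge d(d+s)$. For every link satisfying Assumption 3 and every algorithm, there is an environment with Bernoulli rewards, satisfying Assumptions 1–2, with $\Gamma_T\le\Gamma$ and $s_T\le s$, such that*
$$\mathbb E[R_T]\ge c\sqrt{KT(d+s)} .$$

The algorithm in this statement may know $\Gamma$ and $s$. Not knowing them therefore costs only logarithmic factors.

## 4 KEY ARGUMENTS

### 4.1 From Regret to Audited Error

Consider one epoch and condition on everything before its first round $t_0$. Let $\tau$ be its last round. For the analysis, we let the epoch continue until $T$ by ignoring the tests.

Let $\mathcal G$ be generated by all levels, roles, training coins and training observations of this extended run. Every $\hat\theta_t$, $\mathcal T_j$, $Q_t$ and $I^\circ$ is $\mathcal G$-measurable.

For each $t\in\mathcal T_j$ we draw an action from $q_t^{\Delta_j}$ and a corresponding reward. This pair is the one played and observed when $t$ lies in a block marked for $j$. In this way $F_I$ and $Z_I$ are defined for all blocks, marked or not. By Assumption 1, and because audit data are never fed, *these pairs and the marks are mutually independent given $\mathcal G$*.

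Define
$$e_t^\Delta=\mathbb E_{a\sim q_t^\Delta}\big(a^\top(\theta_t^\star-\hat\theta_t)\big)^2,\qquad u_j(A)=\sum_{t\in A\cap\mathcal T_j}e_t^{\Delta_j},$$
$$\rho_t=\max_{a\in\mathcal A_t}\Big(|a^\top(\theta^\star_t-\hat\theta_t)|-\mathrm{gap}_t(a)\Big)\in[0,2S].$$

**Lemma 1** (after Foster et al., 2020). *The regret of playing $a$ at round $t$ is at most $2k_\mu(\mathrm{gap}_t(a)+\rho_t)$. Moreover, for every $\Delta>0$,*
$$\mathbb E_{a\sim q_t^\Delta}[\mathrm{gap}_t(a)]\le K\Delta,\qquad\rho_t\le K\Delta+\frac{e_t^\Delta}{4\Delta}.$$

It is therefore enough to control the audited errors $u_j$ until the epoch stops.

### 4.2 Measuring the Error without Fitting the Parameter

Even for a perfect estimator, $F_I^2$ can be of order $d$. The fit test may thus miss an error of order $d$ on each segment. The cross statistic has no such offset, because its diagonal terms are removed.

**Proposition 1.** *For every level $j$ and block $I$, at most $Cd^2\ell$ rounds are removed to form $I^\circ$. There are $\mathcal G$-measurable $B_I,D_I\ge0$ such that*
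$$\mathbb E[Z_I\mid\mathcal G]=B_I-D_I,\qquad\operatorname{Var}(Z_I\mid\mathcal G)\le8B_I+20d,$$
$$B_I\le k_\mu^2\,u_j(I^\circ),\qquad D_I\le\min\{2d,\ k_\mu^2\,u_j(I^\circ)/d\}.$$
*If $\theta^\star_t$ is constant on $I$, then also $B_I\ge c_\mu^2\big(u_j(I^\circ)-S^2-1\big)$.*

The last inequality is the reason for augmenting the features. On a stationary block, the prediction error equals $x_t^\top(\theta^\star,-1)$. It is a fixed linear function of $x_t$, however $\hat\theta_t$ moves.

Over $n$ blocks with small errors, the noise in $\sum Z_I$ is of order $\sqrt{dn}\le d+n$. The dimension is thus paid once rather than $n$ times.

A block containing a breakpoint may have a negative mean and hide the errors of other blocks. The bound on $D_I$ limits this effect to a fraction $1/d$ of the total error. The fit test bounds that total by about $d$ per segment, so the two tests together lose only a polylogarithmic amount per segment.

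### 4.3 Upper Bounding the Regret

The next result says that a large enough guess is rarely rejected.

**Proposition 2.** *There is a constant $C_0$ such that, if $U\ge C_0\ell^2(d+\mathcal E)$, the tests stop the epoch with probability at most $1/4$.*

The following one says that an epoch stops before much regret accumulates. It holds for any estimator, whatever its error.

**Proposition 3.** *Let $\Psi=\min\{\sqrt{KTs_T},\ \sqrt{KT\Gamma_T}+d^2\Gamma_T\}$. The expected regret of an epoch with guess $U$ is at most $C\ell^6(\sqrt{KTU}+\Psi)$.*

*Proof of Theorem 1.* We may assume $\mathcal E\le4S^2T$. Let $U_i=2^id$, and let $i^\star$ be the first index with $U_i\ge C_0\ell^2(d+\mathcal E)$. Then $i^\star\le C\ell$. By Proposition 2, epoch $i^\star+n$ is started with probability at most $4^{-n}$. Proposition 3, applied conditionally on the start of each epoch, gives
$$\mathbb E[R_T]\le C\ell^6\sum_{i\ge0}4^{-(i-i^\star)_+}\big(\sqrt{KTU_i}+\Psi\big)\le C\ell^7\big(\sqrt{KT(d+\mathcal E)}+\Psi\big).\qquad\blacksquare$$

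## 5 DISCUSSION

**Role of the Two Tests.** The bound for sparse changes uses only the fit test, since the horizon splits into $1+s_T/d$ intervals of complexity $\widetilde O(d)$. Recurring regimes admit no comparable decomposition, because what is learned on one segment may be useful much later. They rely on the cross test.

**Tightness of the Bounds.** For large $T$ and $K\ge2$, Proposition 4 in Appendix D also shows that the other items of Corollary 1 are tight in broad ranges. For item 2, with $M\le\Gamma_T$, this is the case when $\Gamma_T\le dM$ or $K\le M$. For item 3, with $d_0\le\Gamma_T$, it is the case when $\Gamma_T\le d$ or $K\le d_0$. We do not know the optimal rates outside these ranges, nor whether the additive term $d^2\Gamma_T$ can be removed.

**Oblivious Environments.** Assumption 1 makes the audit data independent given $\mathcal G$. Our results do not cover action sets or breakpoints that react to the learner. Related forms of adaptation are impossible against such adversaries (Marinov and Zimmert, 2021; Qian and Wei, 2026).

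**Non-Linearity and Computation.** Our constants are polynomial in $1/c_\mu$, and we have not optimized this dependency. The estimator (2) and the statistic $F_I$ involve exponentially many paths, so the results are statistical rather than computational. Theorem 2 only needs constant paths $\vartheta$ in the definition of $F_I$.

# Supplementary Material

Appendix A studies the cross statistic. Appendix B proves Propositions 2 and 3. Appendix C proves Theorem 2 and Corollary 1. Appendix D contains the lower bound, and Appendix E the proof of Lemma 1.

For the audit pair $(a_t,r_t)$ of Section 4.1, we write
$$z_t=a_t^\top(\theta^\star_t-\hat\theta_t),\qquad g_t=\mu(a_t^\top\theta^\star_t)-\mu(a_t^\top\hat\theta_t),\qquad\xi_t=y_t-g_t .$$
By Assumption 3, $|y_t|\le1$, $|g_t|\le k_\mu|z_t|$ and $g_tz_t\ge c_\mu z_t^2$. For $t\in\mathcal T_j$ we have $\mathbb E[z_t^2\mid\mathcal G]=e_t^{\Delta_j}$. Given $\mathcal G$ and the audit actions, the $\xi_t$ are independent and centered, and each lies in an interval of length one.

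## A MOMENTS OF THE CROSS STATISTIC

All expectations in this appendix are conditional on $\mathcal G$.

### A.1 Proof of Proposition 1

**Removed rounds.** When $t$ is removed from $A$, the matrix $V(A)^{-1/2}Q_tV(A)^{-1/2}$ has its eigenvalues in $[0,1]$, and one of them exceeds $1/d$. Hence $\det V(A)$ is multiplied by at most $e^{-1/d}$. This determinant starts below $(1+T(1+S^2))^{d+1}$ and is always at least $1$. There are thus at most $Cd^2\ell$ removals.

**Mean.** Write $V=V(I^\circ)$. For $t\in I^\circ$, let
$$w_t=y_tV^{-1/2}x_t,\qquad b_t=\mathbb E[w_t],\qquad P_t=V^{-1/2}Q_tV^{-1/2}.$$
Then $\mathbb E[w_tw_t^\top]\preceq P_t\preceq\mathrm{Id}/d$ and $\sum_tP_t\preceq\mathrm{Id}$. Set
$$b=\sum_tb_t,\qquad B_I=\|b\|_2^2,\qquad D_I=\sum_t\|b_t\|_2^2 .$$
Since $Z_I=\sum_{t\ne t'}\langle w_t,w_{t'}\rangle$ and the $w_t$ are independent, $\mathbb E[Z_I]=B_I-D_I$.

**Upper bounds.** For a unit vector $v$, the Cauchy–Schwarz inequality gives
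$$\langle v,b_t\rangle=\mathbb E\big[g_t\,v^\top V^{-1/2}x_t\big]\le k_\mu\sqrt{e_t^{\Delta_j}}\sqrt{v^\top P_tv}.$$
Since $P_t\preceq\mathrm{Id}/d$, we get $\|b_t\|_2^2\le k_\mu^2e_t^{\Delta_j}/d$, so $D_I\le k_\mu^2u_j(I^\circ)/d$. Summing the display over $t$ and using Cauchy–Schwarz again gives $B_I\le k_\mu^2u_j(I^\circ)$. Finally, $D_I\le\sum_t\operatorname{tr}P_t\le d+1\le2d$.

**Variance.** Let $\bar w_t=w_t-b_t$, with covariance $\Sigma_t\preceq P_t$. Then
$$Z_I-\mathbb E[Z_I]=2\sum_t\langle\bar w_t,b-b_t\rangle+2\sum_{t<t'}\langle\bar w_t,\bar w_{t'}\rangle ,$$
and all the terms on the right are uncorrelated. Using $\sum_t\Sigma_t\preceq\mathrm{Id}$,
$$\operatorname{Var}Z_I=4\sum_t(b-b_t)^\top\Sigma_t(b-b_t)+4\sum_{t<t'}\operatorname{tr}(\Sigma_t\Sigma_{t'})\le8B_I+8D_I+2(d+1)\le8B_I+20d .$$

**Stationary blocks.** Suppose that $\theta^\star_t=\theta^\star$ on $I$. Let $h=(\theta^\star,-1)$ and $u=u_j(I^\circ)$. Since $x_t^\top h=z_t$,
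$$\langle V^{1/2}h,b\rangle=\sum_t\mathbb E[g_tz_t]\ge c_\mu u,\qquad\|V^{1/2}h\|_2^2=\|h\|_2^2+u\le S^2+1+u .$$
Hence $B_I\ge c_\mu^2u^2/(u+S^2+1)\ge c_\mu^2(u-S^2-1)$. $\blacksquare$

### A.2 Truncation

**Lemma 2.** $\mathbb E[\min(Z_I,16d)]\ge\min(B_I,4d)-D_I-11$.

*Proof.* Let $\psi=B_I-D_I$. We use the inequality $(x-\lambda)_+\le x^2/(4\lambda)$, valid for $\lambda>0$, with $x=\pm(Z_I-\psi)$.

If $B_I\le8d$, then $16d-\psi\ge8d$ and $\operatorname{Var}Z_I\le84d$. Hence $\mathbb E(Z_I-16d)_+\le3$, and the left-hand side is at least $\psi-3$.

If $B_I>8d$, then $\psi-4d\ge B_I-6d\ge B_I/4$ and $\operatorname{Var}Z_I\le11B_I$. Hence $\mathbb E(4d-Z_I)_+\le11$, and the left-hand side is at least $\mathbb E[\min(Z_I,4d)]\ge4d-11$. $\blacksquare$

## B ANALYSIS OF AN EPOCH

There are at most $\ell$ block lengths and at most $2T$ blocks. Every sub-interval of $[t_0,T]$ is a disjoint union of blocks, with at most two of each length.

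### B.1 Proof of Proposition 2

The role of a round is a fair coin, independent of its level and of the past. A training round of level $j$ is fed with probability $p_j$. Therefore
$$\sum_jp_j\,\mathbb E\,u_j([t_0,T])=\mathbb E\sum_{t\text{ fed}}\big(a_t^\top(\hat\theta_t-\theta^\star_t)\big)^2\le\mathcal E .\tag{3}$$

**Fit test.** Condition on $\mathcal G$ and the audit actions. Once the times and coordinates of the changes of $\vartheta$ are fixed, the vectors $v$ in the definition of $F_I$ lie in a subspace of dimension at most $2d+1$. At most $(dT)^d$ such subspaces are needed.

By Hoeffding's inequality and a $1/2$-net of the unit sphere, the projection of $\xi$ on one of these subspaces has norm above $\beta$ with probability at most $5^{2d+1}e^{-\beta^2/2}$. Since
$$2T\ell\,(dT)^d\,5^{2d+1}e^{-10d\ell}\le1/8,$$
the following holds with probability at least $7/8$, for all blocks and levels:
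$$F_I\le k_\mu\Big(\sum_{t\in I\cap\mathcal T_j}z_t^2\Big)^{1/2}+\beta .$$

On this event, the fit test can only stop the epoch if
$$\sum_j\ \sum_{I\text{ marked for }j}\ \sum_{t\in I\cap\mathcal T_j}z_t^2\ \ge\ \frac Ud\cdot\frac{\beta^2}{k_\mu^2}=\frac{20\ell U}{k_\mu^2}.$$
By (3), the left-hand side has expectation at most $\ell\mathcal E$. So the fit test stops the epoch with probability at most $1/8+C\mathcal E/U$.

**Cross test.** Fix $j$ and $m$. Let $n=p_jT/m$ and $\bar u=u_j([t_0,T])$, and let $\chi_I$ indicate that $I$ is marked for $j$. Since $D_I\ge0$, the test for $(j,m)$ can only stop the epoch in one of two cases:

- the sum $\sum_I\chi_IB_I$ over blocks of length $m$ exceeds $U/2$;
- some partial sum of the variables $\chi_I(Z_I-\mathbb E[Z_I\mid\mathcal G])$ exceeds $U/2+n$.

Given $\mathcal G$, these last variables are independent and centered. By Markov's inequality, Kolmogorov's maximal inequality and Proposition 1, the two cases have total conditional probability at most
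$$\frac{2k_\mu^2p_j\bar u}U+\frac{8k_\mu^2p_j\bar u+20dn}{(U/2+n)^2}\le\frac{Cp_j\bar u+10d}U .$$
Summing over $(j,m)$ and using (3) gives at most $C\ell^2(d+\mathcal E)/U$. The proposition follows for $C_0$ large enough. $\blacksquare$

### B.2 What the Fit Test Guarantees

Call an interval *calm* if the true path has at most $d$ coordinate changes inside it.

**Lemma 3.** *There is $H\le Cd\ell^2$ such that, for every level $j$ and every deterministic partition of $[t_0,T]$ into calm intervals $A_1,\dots,A_n$,*
$$\mathbb E\sum_{i=1}^n\big(u_j(A_i\cap[t_0,\tau])-H\big)_+\le C\ell^2\,\frac U{p_j}.$$
*In particular, $\mathbb E\,u_j([t_0,\tau])\le C\ell^2(nd+U/p_j)$.*

*Proof.* Condition on $\mathcal G$, and let $H_0=\max(64S^2,\ 32\beta^2/c_\mu^2)$.

Consider a calm block $I$ with $u=u_j(I)\ge H_0$, and let $z=(z_t)_{t\in I\cap\mathcal T_j}$. Since $z_t^2\le4S^2$, the variance of $\|z\|_2^2$ is at most $4S^2u$. By Chebyshev's inequality, $\|z\|_2^2\ge u/2$ with probability at least $3/4$. When $z\ne0$, Hoeffding's inequality shows that $\langle z,\xi\rangle<-\beta\|z\|_2$ has probability at most $1/4$. Because $I$ is calm, $v=z$ is allowed in the definition of $F_I$. With probability at least $1/2$, we therefore have
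$$F_I\ge c_\mu\|z\|_2-\beta\ge3\beta .$$

Now cut each $A_i$ from left to right, closing a piece as soon as its value of $u_j$ reaches $2\ell H_0$. The last piece of $A_i$ may remain open. Every piece has $u_j$ at most $H:=2\ell H_0+4S^2$. A closed piece is a union of at most $2\ell$ blocks, so it contains a calm block with $u_j\ge H_0$. Choose one such block in each closed piece.

Call a closed piece *successful* if its chosen block is marked for $j$ and has $F_I>2\beta$. The chosen blocks are disjoint, so these events are independent. Each has probability at least $p_j/2$.

The epoch stops no later than the end of the $(U/d)$-th successful piece. Hence the number $N$ of closed pieces that end by time $\tau$ has expectation at most $2U/(dp_j)$. In each $A_i$, at most one further piece meets $[t_0,\tau]$. The sum in the statement is thus at most $HN$, which proves the lemma. $\blacksquare$

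### B.3 What the Cross Test Guarantees

Split each stationary segment of $[t_0,T]$ into blocks, with at most two of each length. This gives a deterministic partition $\mathcal P$ of $[t_0,T]$. Let $\mathcal P_m$ be the set of its blocks of length $m$, so that $|\mathcal P_m|\le2\Gamma_T$.

**Lemma 4.** *For every level $j$ and length $m$,*
$$\mathbb E\sum_{I\in\mathcal P_m}u_j(I^\circ\cap[t_0,\tau])\le C\ell^4\Big(\frac U{p_j}+\Gamma_T+\frac Tm\Big).$$

*Proof.* Let $I_1,I_2,\dots$ be all the blocks of length $m$, in chronological order. Let $N\le T/m$ be the number of them that start by time $\tau$.

The epoch did not stop at the end of $I_{N-1}$, so $\sum_{i<N}\chi_{I_i}Z_{I_i}\le U+p_jT/m$. Consequently,
$$\sum_{i\le N}\chi_{I_i}\min(Z_{I_i},16d)\le U+p_jT/m+16d .$$
Given $\mathcal G$, the event $\{i\le N\}$ depends only on the marks and audit pairs of blocks that end before $I_i$ starts. It is thus independent of $(\chi_{I_i},Z_{I_i})$. Taking expectations, applying Lemma 2 and using $d\le U$, we get
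$$\mathbb E\sum_{i\le N}\min(B_{I_i},4d)\le\frac{17U}{p_j}+\frac{12T}m+\mathbb E\sum_{i\le N}D_{I_i}.$$

The blocks before $I_N$ lie in $[t_0,\tau]$. By Proposition 1,
$$\sum_{i\le N}D_{I_i}\le2d+\frac{k_\mu^2}d\,u_j([t_0,\tau]).$$
Lemma 3, applied to the stationary segments, bounds the expectation of the right-hand side by $C\ell^2(\Gamma_T+U/p_j)$. Therefore
$$\mathbb E\sum_{i\le N}\min(B_{I_i},4d)\le C\ell^2\Big(\frac U{p_j}+\Gamma_T+\frac Tm\Big).\tag{4}$$

Let $I\in\mathcal P_m$. If $I$ starts after $\tau$, it contributes nothing. Otherwise,
$$u_j(I^\circ\cap[t_0,\tau])\le\min\big(u_j(I^\circ),H\big)+\big(u_j(I\cap[t_0,\tau])-H\big)_+ .$$
Since $I$ is stationary, Proposition 1 gives $u_j(I^\circ)\le C(B_I+1)$. As $H\le Cd\ell^2$, the first term is at most $C\ell^2(\min(B_I,4d)+1)$. Sum the first terms using (4) and $|\mathcal P_m|\le2\Gamma_T$. Sum the second terms using Lemma 3 for the partition $\mathcal P$. This gives the result. $\blacksquare$

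### B.4 Proof of Proposition 3

By Lemma 1, it suffices to bound the gaps of the played actions and the sum of the $\rho_t$.

**Gaps.** A training round of level $j$ has expected gap at most $p_jK\Delta_j=K\varepsilon$. An audit round lies in at most $\ell$ blocks, so its expected gap is at most $\ell K\varepsilon$. The total over the extended run is at most $\ell K\varepsilon T=\ell\sqrt{KTU}$.

**Reduction to audit rounds.** The event $\{t\le\tau\}$ and the value $\rho_t$ are determined before the level and role of round $t$ are drawn. For any deterministic choice of levels $j(t)$, it follows that
$$\mathbb E\sum_{t\le\tau}\rho_t=2\ell\;\mathbb E\sum_{t\le\tau}\mathbf 1\{t\in\mathcal T_{j(t)}\}\,\rho_t .\tag{5}$$
We make two choices of $j(t)$, one for each term in the minimum defining $\Psi$. Both use the identity $U/(p_j\Delta_j)=\sqrt{KTU}$ and the fact that $\Delta_{\ell-1}\ge2T\varepsilon$.

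**First choice.** Partition $[t_0,T]$ greedily into maximal calm intervals. Each interval except the last, together with the transition that follows it, contains more than $d$ coordinate changes. There are thus at most $1+s_T/d$ intervals.

For all $t$, let $j(t)=j$ be the smallest level with $\Delta_j\ge\sqrt{(U+s_T)/(KT)}$. It exists because $s_T/U\le T$, and $\Delta_j$ is at most twice this value. By (5), Lemma 1 and Lemma 3,
$$\mathbb E\sum_{t\le\tau}\rho_t\le2\ell K\Delta_jT+C\ell^3\Big(\frac{d+s_T}{\Delta_j}+\sqrt{KTU}\Big)\le C\ell^3\sqrt{KT(U+s_T)}.$$

**Second choice.** Fix a length $m$ and let $\Lambda=\max(\Gamma_T,T/m)$. The blocks of $\mathcal P_m$ cover at most $\min(T,2\Gamma_Tm)\le2T\Gamma_T/\Lambda$ rounds.

On these rounds, let $j(t)=j$ be the smallest level with $\Delta_j\ge\Lambda/\sqrt{KT\Gamma_T}$. It exists because this value is at most $T\varepsilon$, and it satisfies $\Delta_j\le\varepsilon+2\Lambda/\sqrt{KT\Gamma_T}$.

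We use $\rho_t\le2S$ on the removed rounds and Lemma 1 on the others. Proposition 1 and Lemma 4 then give
$$\begin{aligned}\mathbb E\sum_{I\in\mathcal P_m}\ \sum_{t\in I\cap\mathcal T_j,\ t\le\tau}\rho_t&\le Cd^2\ell\,\Gamma_T+\frac{2K\Delta_jT\Gamma_T}\Lambda+C\ell^4\Big(\sqrt{KTU}+\frac\Lambda{\Delta_j}\Big)\\&\le C\ell^4\big(\sqrt{KTU}+\sqrt{KT\Gamma_T}+d^2\Gamma_T\big).\end{aligned}$$
Summing over the at most $\ell$ lengths and applying (5) completes the proof. $\blacksquare$

## C ESTIMATION AND DESCRIPTION LENGTH

### C.1 Proof of Theorem 2

By Theorem 1, it suffices to prove the following standard property of exponential weights.

**Lemma 5.** *The estimator (2) has error at most $CL_T$.*

*Proof.* For a fed round $t$, define
$$\delta_t(\vartheta)=\mu(a_t^\top\vartheta_t)-\mu(a_t^\top\theta_t^\star),\qquad X_t(\vartheta)=\big(\mu(a_t^\top\vartheta_t)-r_t\big)^2-\big(\mu(a_t^\top\theta_t^\star)-r_t\big)^2 .$$
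Then $|X_t|\le\min(1,2|\delta_t|)$. Given the past and $a_t$, the mean of $X_t$ is $\delta_t^2$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the conditional mean of $e^{-X_t/8}$ is at most $1-\delta_t^2/16$.

Let $W=\sum_\vartheta\pi(\vartheta)\exp(-\frac18\sum_{t\text{ fed}}X_t(\vartheta))$. This is the product over fed rounds of $\sum_\vartheta\pi_t(\vartheta)e^{-X_t(\vartheta)/8}$. Using $\log x\le x-1$,
$$\mathbb E\log W\le-\frac1{16}\,\mathbb E\sum_{t\text{ fed}}\sum_\vartheta\pi_t(\vartheta)\,\delta_t(\vartheta)^2 .$$
On the other hand, for every path $\vartheta$,
$$\mathbb E\log W\ge\log\pi(\vartheta)-\frac{k_\mu^2}8\sum_{t=1}^T\|\vartheta_t-\theta_t^\star\|_2^2 .$$
By Assumption 3 and Jensen's inequality, $\sum_\vartheta\pi_t(\vartheta)\delta_t(\vartheta)^2\ge c_\mu^2(a_t^\top(\hat\theta_t-\theta_t^\star))^2$. Combining these three inequalities proves the lemma. $\blacksquare$

### C.2 Proof of Corollary 1

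We cover each class of paths by a finite subset of $\Theta^T$, to accuracy $1/T$ at every round.

1. *At most $s$ coordinate changes.* Round every coordinate toward zero to a multiple of $1/(dT)$. The rounded path is specified by $d$ initial values and by the time, coordinate and new value of each change. The cover has log-cardinality at most $C\ell(d+s)$.
2. *At most $M$ values and $\Gamma$ segments.* Round the $M$ values in the same way, and specify the starting time and the value of each segment. The log-cardinality is at most $C\ell(dM+\Gamma)$.
3. *Increments in a subspace of dimension $d_0$, and $\Gamma$ segments.* Write $\theta_t^\star=O\omega_t$, where $O$ has at most $d_0+1$ orthonormal columns and $\|\omega_t\|_2\le S$. Round the entries of $O$ and of the $\Gamma$ values of $\omega_t$ to multiples of $c/(d^2T)$. Specify the breakpoints, and project the resulting path on $\Theta$. The log-cardinality is at most $C\ell d_0(d+\Gamma)$.

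As $s\le dT$, $M,\Gamma\le T$ and $d_0\le d\le T$, there are polynomially many classes in $T$. Let $\pi$ pick a class uniformly, and then an element of its cover uniformly. Up to an additive $C\ell$, the length $L_T$ is at most the log-cardinality of the cover of any class containing the true path.

Item 1 follows from Lemma 5 and the first term of the minimum in Theorem 1. Items 2 and 3 follow from Theorem 2. $\blacksquare$

## D LOWER BOUND

We adapt the multi-task construction used for sparse linear bandits by Lattimore and Szepesvári (2020, Chapter 24). The notation of this appendix is local.

**Proposition 4.** *Let $2\le K\le d$, $1\le k\le d/2$ and $T\ge dk\Gamma$. For every algorithm, there is an environment with Bernoulli rewards, at most $\Gamma$ segments and $k$-sparse parameters, such that $\mathbb E[R_T]\ge c\sqrt{KTk\Gamma}$.*

*Proof.* If $k\le K/2$, set $N=k$ and $A=\lfloor K/k\rfloor$. Otherwise set $N=\lfloor K/2\rfloor$ and $A=2$. Let $h=\lfloor k/N\rfloor$. In both cases,
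$$A\ge2,\qquad K/2\le NA\le K,\qquad k/2\le hN\le k,\qquad hNA\le d .$$

**Construction.** Each of the $\Gamma$ segments consists of $h$ phases of $n=\lfloor T/(\Gamma h)\rfloor\ge1$ rounds. The remaining rounds keep the last parameter and offer only the action $0$.

The phases of a segment use disjoint sets of $NA$ coordinates. Denote the basis vectors of a phase by $\mathbf e_{i,\alpha}$, for $i\le N$ and $\alpha\le A$. Its actions are the vectors $N^{-1/2}\sum_i\mathbf e_{i,\alpha_i}$, for all choices of $(\alpha_1,\dots,\alpha_N)$.

On these coordinates, the parameter of the segment is $\delta\sqrt N\sum_i\mathbf e_{i,v_i}$, where $\delta=c_0\sqrt{A/n}$. The indices $v_i$ are uniform on $\{1,\dots,A\}$, independently across $i$, phases and segments. The linear score of an action is then $\delta\,\#\{i:\alpha_i=v_i\}$.

Each parameter is $k$-sparse, and its squared norm is
$$hN^2\delta^2\le\frac{2c_0^2\,(hNA)(hN\Gamma)}T\le2c_0^2 .$$
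For $c_0\le S/3$, all parameters lie in $\Theta$ and all scores lie in $[0,S/2]$. On this interval $\mu$ is bounded away from $0$ and $1$. Two Bernoulli rewards whose scores differ by $\delta$ therefore have Kullback–Leibler divergence at most $C\delta^2$.

**Regret of a phase.** Fix a phase and an index $i$, and condition on all the other random indices. Let $n_\alpha$ count the rounds of the phase in which $\alpha_i=\alpha$. Let $\mathbb P_v$ be the law of the history when $v_i=v$, and $\mathbb P_0$ its law when the $i$-th term is deleted from the parameter.

By the chain rule, $\mathrm{KL}(\mathbb P_0,\mathbb P_v)\le C\delta^2\,\mathbb E_0[n_v]$. Pinsker's and Jensen's inequalities give, for $c_0$ small enough,
$$\frac1A\sum_v\mathbb E_v[n_v]\le\frac nA+n\sqrt{\frac{C\delta^2n}{2A}}\le\frac{3n}4 .$$
The regret of a round is at least $c_\mu\delta\,\#\{i:\alpha_i\ne v_i\}$. Averaged over the random indices, the total regret is thus at least
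$$\Gamma hN\cdot\frac{c_\mu\delta n}4\ \ge\ c\sqrt{(NA)(hN\Gamma)T}\ \ge\ c'\sqrt{KTk\Gamma}.$$
Some realization of the indices attains this average. $\blacksquare$

*Proof of Theorem 3.* If $s\le d$, apply Proposition 4 with one segment and $k=\lfloor d/2\rfloor$.

Otherwise, apply it with $\Gamma'$ segments, where
$$k=\max\Big\{1,\Big\lfloor\frac s{2(\Gamma-1)}\Big\rfloor\Big\},\qquad\Gamma'=\min\Big\{\Gamma,\ 1+\Big\lfloor\frac s{2k}\Big\rfloor\Big\}.$$
Then $k\le d/2$ and $s/4\le k\Gamma'\le d+s$, so the proposition applies and gives regret at least $c\sqrt{KTs}$. The path has at most $2k(\Gamma'-1)\le s$ coordinate changes. $\blacksquare$

The tightness claims of Section 5 follow from three further choices.

- Taking $k=\lfloor d/2\rfloor$ with $M$ or $d_0$ segments gives the terms $\sqrt{KTdM}$ and $\sqrt{KTd_0d}$.
- Taking $k=1$ uses at most $K$ parameter values and gives $\sqrt{KT\Gamma}$.
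- Running the construction in dimension $d_0\ge K$, with $k=\lfloor d_0/2\rfloor$, gives $\sqrt{KTd_0\Gamma}$.

## E USEFUL RESULTS

*Proof of Lemma 1.* Let $h=\theta^\star_t-\hat\theta_t$ and let $a^\star$ be an optimal action. Then
$$(a^\star-a)^\top\theta_t^\star=\mathrm{gap}_t(a)+\big(a^{\star\top}h-\mathrm{gap}_t(a^\star)\big)-a^\top h\le2\,\mathrm{gap}_t(a)+2\rho_t .$$
The first claim follows because $\mu$ is $k_\mu$-Lipschitz.

The other claims are trivial if $\mathcal A_t=\{0\}$. Otherwise, work in the span of $\mathcal A_t$. By compactness, (1) has a maximizer $q$, and $\Sigma=\mathbb E_q[aa^\top]$ is invertible. Differentiating (1) at $q$ toward the point mass at $a$ gives
$$a^\top\Sigma^{-1}a\le K+\frac{\mathrm{gap}_t(a)-\mathbb E_q[\mathrm{gap}_t]}\Delta\qquad\text{for all }a\in\mathcal A_t .$$
For a greedy action, this yields $\mathbb E_q[\mathrm{gap}_t]\le K\Delta$. For any action, since $h^\top\Sigma h=e_t^\Delta$,
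$$|a^\top h|\le\Delta\,a^\top\Sigma^{-1}a+\frac{e_t^\Delta}{4\Delta}\le K\Delta+\mathrm{gap}_t(a)+\frac{e_t^\Delta}{4\Delta}.$$
This is the bound on $\rho_t$. $\blacksquare$
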